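\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{cor}{Corollary}
\newtheorem{introprop}[cor]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rmk}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathsf{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\sffamily Multicoloured Hardcore Model:\\ Fast Mixing up to the Uniqueness Threshold}
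\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the multicoloured hardcore model, each vertex of a graph is idle or holds one of $K\ge2$ colours, and neighbours never hold the same colour. An updating vertex proposes a uniform colour with probability $p$, and goes idle unless it has proposed an available one. Olesker-Taylor showed that this chain, which is not reversible in general, mixes in time $O(\log n)$ on $n$-vertex graphs of maximum degree $\Delta$ when $p<K/\Delta$. He predicted a threshold near $eK/\Delta$.

We determine the threshold. Take unit update rates and fix $K\ge2$, $\Delta\ge3$ and $p\in(0,1]$. The mixing time is $O(\log n)$ on all these graphs if $p<p_c$, and exponential on some of them if $p>p_c$, for an explicit $p_c=p_c(\Delta,K)\sim eK/\Delta$. If $p\le(1-\beta)\min\{1,p_c\}$, then the implied constant depends only on $\beta$. We also allow a vertex of degree $d$ to use any probability up to $(1-\beta)\min\{1,eK/(d+1)\}$, at the cost of a factor polynomial in the ratio of the largest degree to the smallest.

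The main step is to show that one colour class forgets its initial state even when the evolution of all the others is revealed. We apply the mixing bound to a queueing network.
\end{abstract}

\begin{quote}\small
\textit{Keywords:} mixing time, hardcore model, uniqueness threshold, entropy, scheduling

\textit{MSC 2020 subject classifications:} 60J27; 60K25, 60K35; 82C20
\end{quote}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and Main Results}

The multicoloured hardcore model describes users who share $K$ channels. The users are the vertices of a graph, and adjacent users may transmit together only on different channels. Olesker-Taylor \cite{OT} introduced a decentralised dynamics for it, in which a user tries one random channel at a time. We ask how often users can try before the system becomes slow to reach equilibrium, and then apply the answer to their queues.

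\subsection{Glauber Dynamics}

Throughout, $G=(V,E)$ is a graph on $n$ vertices, $d_v$ is the degree of $v$, and $K\ge2$.

\begin{defn}[State Space]
The \emph{$k$-th colour class} of $x\in\{0,1,\dots,K\}^V$ is $\{v:x_v=k\}$. Let $\Omega$ consist of those $x$ whose classes $1,\dots,K$ are independent sets. Vertices with $x_v=0$ are \emph{idle}.
\end{defn}

\begin{defn}[Glauber-Type Dynamics]
Let $\lambda\in(0,\infty)^V$ and $p\in(0,1]^V$. In the chain $X=(X^t)_{t\ge0}$, each vertex $v$ updates at rate $\lambda_v$. At an update it draws a \emph{mark}, which equals each of $1,\dots,K$ with probability $p_v/K$, and equals $0$ otherwise.
\begin{itemize}
\item If the mark is $k\ge1$ and no neighbour of $v$ holds colour $k$, then $v$ takes colour $k$.
\item In every other case, $v$ becomes idle.
\end{itemize}
\end{defn}

A sweep of $V$ with marks $1$, followed by one with marks $2$, takes all states to the same state. So there is a unique invariant law $\pi$. The \emph{equilibrium service rate} of $v$ is $s_v:=\pi(x_v\ne0)$.

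\begin{defn}[Mixing Times]
For $\eps\in(0,1)$, let
\[
\tmix(\eps):=\inf\bigl\{t\ge0:\max\nolimits_{x\in\Omega}\tv{\PP_x[X^t\in\cdot]-\pi}\le\eps\bigr\}.
\]
\end{defn}

The main theorem of \cite{OT} gives $\tmix(\eps)\le(\beta\lambda_{\min})^{-1}\log(2n/\eps)$, where $\lambda_{\min}:=\min_v\lambda_v$, provided
\begin{equation}\label{eq:old}
\tfrac1K\textstyle\sum_{u\sim v}p_u\lambda_u/\lambda_v\le1-\beta\quad\text{for all }v\in V.
\end{equation}
With $\lambda_v\propto d_v$, this permits $p_v$ up to $K/d_v$. That paper predicts, and supports by simulation, that fast mixing persists up to $eK/d_v$. To state our results, define, for integers $d\ge3$,
\[
\theta_v:=\frac{p_v}{K-p_v},\qquad
\theta_c(d):=\frac{(d-1)^{d-1}}{(d-2)^d},\qquad
p_c(d,K):=\frac{K\theta_c(d)}{1+\theta_c(d)}.
\]
Here $\theta_c(d)$ is the uniqueness threshold of the usual hardcore model on the $d$-regular tree \cite{Kel}, and $p_c(d,K)\sim eK/d$ as $d\to\infty$.

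\begin{defn}[Uniqueness Condition]\label{def:U}
Let $\beta\in(0,1)$. We call $p$ \emph{$\beta$-subcritical with weights} $w\in(0,\infty)^V$ if one of the following holds:
\begin{itemize}
\item[(a)] $\sum_{u\sim v}\theta_uw_u/w_v\le(1-\beta)e$ for all $v\in V$;
\item[(b)] for all $v\in V$, the weight $w_v$ is an integer, $w_v\ge\max\{d_v,3\}$ and $\theta_v\le(1-\beta)\theta_c(w_v)$.
\end{itemize}
We write $\kappa:=\max_vw_v/\min_vw_v$.
\end{defn}

\begin{thm}[Fast Mixing]\label{thm:A}
Suppose that $p\in(0,1)^V$ is $\beta$-subcritical with weights $w$. There is a constant $C$, depending only on $\beta$, such that
\[
\tmix(\eps)\le\frac{C\kappa^{C}}{\min_v\lambda_v(1-p_v)}\,\log(2n/\eps)\quad\text{for all }\eps\in(0,1).
\]
\end{thm}

On graphs of bounded degree, vertices may even propose at every update.

\begin{thm}[Fast Mixing with Certain Proposals]\label{thm:B}
Suppose that $p\in[\beta,1]^V$ is $\beta$-subcritical with some weights, that $\lambda\in[\beta,1/\beta]^V$ and that all degrees are at most $\Delta$. There is a constant $C$, depending only on $\beta$, $\Delta$ and $K$, such that $\tmix(\eps)\le C\log(2n/\eps)$ for all $\eps\in(0,1)$.
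\end{thm}

\begin{rmk}[Fast-Mixing Condition]
With $w=\lambda$, condition (a) is \eqref{eq:old} with $1$ raised to $e$ and $p_u/K$ replaced by $p_u/(K-p_u)$. Since $\theta_u\le2p_u/K$, condition \eqref{eq:old} implies (a) with $\beta=\frac14$. Our improvement is in the range of parameters. Where \eqref{eq:old} holds, the bound of \cite{OT} has an explicit constant and needs neither $\kappa$ nor $1-p_v$.
\end{rmk}

For homogeneous parameters, the range cannot be enlarged beyond its boundary.

\begin{cor}[Sharp Threshold]\label{cor:sharp}
Fix $\Delta\ge3$, $K\ge2$ and $p\in(0,1]$. Let $\lambda_v=1$ and $p_v=p$ for all $v$.
\begin{itemize}
\item[(i)] If $p<p_c(\Delta,K)$, then $\tmix(\eps)\le C\log(2n/\eps)$ on every graph of maximum degree at most $\Delta$, where $C=C(\Delta,K,p)$. If $p\le(1-\beta)\min\{1,p_c(\Delta,K)\}$ for some $\beta\in(0,1)$, then $C$ can be taken to depend only on $\beta$.
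\item[(ii)] If $p>p_c(\Delta,K)$, then $\tmix(\frac14)\ge e^{\Omega(n)}$ with high probability on a random $\Delta$-regular bipartite graph.
\end{itemize}
\end{cor}

So the prediction of \cite{OT} is correct as $\Delta\to\infty$, and $e$ in (a) cannot be increased. At small degrees $eK/\Delta$ is slightly too large: for example, $p_c(6,2)<0.87$ whereas $2e/6>0.90$. Replacing the degree by the degree plus one repairs this.

\begin{cor}[Degree-Driven Choice]\label{cor:deg}
Let $G$ have minimum, average and maximum degrees $\delta\ge1$, $\bar d$ and $\Delta$, and let $\beta\in(0,1)$. Suppose that $\lambda_v=d_v/\bar d$ and $p_v\le(1-\beta)\min\{1,eK/(d_v+1)\}$ for all $v$. Then, with $C$ depending only on $\beta$,
\[
\tmix(\eps)\le C(\Delta/\delta)^C\log(2n/\eps)\quad\text{for all }\eps\in(0,1).
\]
\end{cor}

This is polynomial in $n$ on every such graph, and logarithmic when the degrees are comparable, however large they are. We can also identify the service rates, with no condition on the parameters.

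\begin{introprop}[Equilibrium Service Rates]\label{prop:rates}
Let $\mu$ be the hardcore measure on $G$ with fugacities $(\theta_v)_{v\in V}$. Then $s_v=K\mu(v\text{ is occupied})$. In particular, $p_v\prod_{u\sim v}(1-p_u/K)\le s_v\le p_v$.
\end{introprop}

\subsection{Queueing Network}

\begin{defn}[Queueing Network]
Each vertex $v$ has a queue $Q_v$. It increases by one at rate $\alpha_v>0$, and decreases by one at rate $1$ while $X_v\ne0$ and $Q_v>0$.
\end{defn}

\begin{thm}[Stable Queues]\label{thm:Q}
Assume the hypotheses of Theorem~\ref{thm:A}, and that $\alpha_v<s_v$ for all $v$. Then $(X,Q)$ is positive recurrent. In equilibrium, with $C$ depending only on $\beta$,
\[
\E[Q_v]\le\frac1{s_v-\alpha_v}\Bigl(1+\frac{C\kappa^C\log(8n)}{\min_u\lambda_u(1-p_u)}\Bigr)\quad\text{for all }v\in V.
\]
\end{thm}

The corresponding bound in \cite{OT}, proved under \eqref{eq:old}, is of order $n\log n/(\beta\lambda_{\min}(s_v-\alpha_v)^2)$.

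\section{Motivation and Related Work}

\subsection*{-- Random Access Scheduling}

With one channel, the dynamics is a standard model of random access, and Jiang et al.\ \cite{JLNRW} used its mixing time to bound queue lengths. The version with $K$ channels was proposed in \cite{OT} for fibreoptic routing, where testing one frequency is much cheaper than listing the free ones. The proof there is by path coupling. We know of no later improvement to it.

\subsection*{-- The Usual Hardcore Model}

For one colour, the threshold is well understood. Below $\theta_c(\Delta)$, correlations decay \cite{Wei} and the Glauber dynamics mixes in polynomial time \cite{ALO}. In fact it mixes in optimal time, for bounded \cite{CLV21} and unbounded \cite{CE,CFYZ22} degrees. Above $\theta_c(\Delta)$ it can be exponentially slow \cite{MWW,GGSVY,GSV}. Efthymiou \cite{Eft} reaches the threshold with the spectral radius in place of $\Delta$ on bounded-degree graphs; our condition (a) is of this kind.

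\subsection*{-- Colour Classes and Reversibility}

Yang \cite{Yan} and Boban et al.\ \cite{BCF} analyse proper colourings through hardcore models attached to the colour classes. These works, and those on one colour, concern reversible chains with explicit Gibbs measures.

Our chain is not reversible in general. On a path $u,v,v'$ with $v'$ coloured $1$ and a common $p<1$, Kolmogorov's criterion fails on the four-cycle which switches colour $1$ at $u$ and colour $2$ at $v$. We have no formula for $\pi$. Each colour class is a hardcore Glauber dynamics, but the classes share their clocks and compete for marks, and fast mixing of the coordinates of a chain does not imply fast mixing of the chain.

\subsection*{-- Ideas of the Proof}

We condition on enough information to determine all classes but the first. The first class then evolves in a random environment, and its transitions no longer preserve the hardcore measure. They do preserve it on average, which is enough to stop entropy from increasing in expectation. Moreover, the other classes cannot distinguish a mark $1$ from a mark $0$. A fraction of the updates can therefore be left hidden, and these contract entropy. This argument, and its extension to $p_v=1$, is the main new contribution. Comparison with an erasure channel is a familiar device in the study of data-processing inequalities \cite{PW}.

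The other input is approximate tensorisation of entropy for one colour. We need it with vertex-dependent fugacities and no degree bound, and include a proof assembled from known methods:
\begin{itemize}
\item Weitz's recursion \cite{Wei} with a square-root potential \cite{SSSY}, used to bound influences as in \cite{CLV20};
\item entropic independence \cite{AJKPV} and the field localisation \cite{CFYZ21,CE,CFYZ22};
\item a Dobrushin-type comparison, in the spirit of \cite{Mar,BN}.
\end{itemize}
The idea of localising at each time only the vertices with few relevant neighbours is adapted from \cite{BCF}.

\subsection*{-- Notation}

\begin{itemize}
\item We write $N(v)$ for the set of neighbours of $v$. For an independent set $\sigma$, let $\sigma_v:=\ind\{v\in\sigma\}$, and let $F_v$ be the event $\sigma\cap N(v)=\varnothing$. For a law $\nu$ on independent sets, $\nu(v):=\nu(v\in\sigma)$.

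\item For $\zeta\in[0,\infty)^V$, the hardcore measure is $\mu^\zeta(\sigma)\propto\prod_{v\in\sigma}\zeta_v$, and $\mu:=\mu^\theta$. Note that $\theta_v\le1$, as $K\ge2$. The \emph{load} of $v$ is $\sum_{u\sim v}\zeta_u$. We use the elementary facts
\begin{equation}\label{eq:basic}
\mu^\zeta(S\subseteq\sigma)\le\prod_{v\in S}\zeta_v,\qquad
\mu^\zeta(v)=\frac{\zeta_v}{1+\zeta_v}\mu^\zeta(F_v),\qquad
\mu^\zeta(F_v)\ge\prod_{u\sim v}\frac1{1+\zeta_u}.
\end{equation}

\item Let $\Phi(a):=a\log a$. For $f\ge0$, let $\Ent f:=\mu(\Phi(f))-\Phi(\mu(f))$. For $H\subseteq V$, let $P_Hf:=\mu(f\mid\sigma_{V\setminus H})$ and $\cD_Hf:=\Ent f-\Ent P_Hf$. We abbreviate $\{v\}$ to $v$.

\item Relative entropy is $D(\cdot\,\|\,\cdot)$. Let $\phi(a|b):=a\log(a/b)-a+b$, with $\phi(0|0):=0$. It is jointly convex and homogeneous of degree one, and $(\sqrt a-\sqrt b)^2\le\phi(a|b)\le(a-b)^2/b$ for $b>0$.
\end{itemize}

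\section{Proofs of Main Theorems}

\subsection{Mixing}

After an update, $v$ belongs to class $k$ if and only if its mark is $k$ and none of its neighbours is in class $k$. So each class is a function of its own initial state and the updates. Since $p_v/K=\theta_v/(1+\theta_v)$, each class is a Markov chain with generator $\sum_v\lambda_v(P_v-I)$. This is the hardcore Glauber dynamics, reversible with respect to $\mu$. Denote its semigroup by $P^t$.

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Under $\pi$, each of the $K$ disjoint classes has law $\mu$. Now use \eqref{eq:basic}.
\end{proof}

\subsubsection*{From one colour to many}

A \emph{record} of the time interval $(0,\tau]$ is a random variable, defined jointly with the updates in that interval, which determines their effect on the classes $2,\dots,K$ from every initial state. Its \emph{kernel} is the random matrix $T$, where $T(\sigma,\sigma')$ is the conditional probability, given the record, that the updates move class $1$ from $\sigma$ to $\sigma'$. Thus $\E T=P^\tau$.

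\begin{lem}\label{lem:record}
Let $0<\gamma\le\lambda_{\min}$. Suppose that some record of $(0,\tau]$ has $\E\Ent(Tf)\le e^{-\gamma\tau}\Ent f$ for all $f\ge0$. Then
\[
\tmix(\eps)\le3\tau+6\gamma^{-1}\log(12n^2/\eps).
\]
\end{lem}

\begin{proof}
Take independent records of consecutive intervals of length $\tau$, and let $t$ be a multiple of $\tau$. Let $T'$ and $T''$ be the kernels of $(0,2t]$ and $(2t,3t]$. They are independent, and each is a product of independent copies of $T$. Applying the hypothesis to one factor at a time gives
\begin{equation}\label{eq:decay}
\E\Ent(T''f)\le e^{-\gamma t}\Ent f.
\end{equation}
Sum this over the indicator functions $f$ of all independent sets. The result is
\[
\E\textstyle\sum_\sigma\mu(\sigma)D\bigl(T''(\sigma,\cdot)\,\|\,\mu T''\bigr)\le-e^{-\gamma t}\sum_\sigma\mu(\sigma)\log\mu(\sigma)\le ne^{-\gamma t}.
\]
By the inequalities of Pinsker and Jensen,
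\begin{equation}\label{eq:typical}
\textstyle\sum_\sigma\mu(\sigma)\,\E\tv{T''(\sigma,\cdot)-\mu T''}\le\sqrt{ne^{-\gamma t}}.
\end{equation}

Next we pass from a typical start to an arbitrary one. With probability at least $1-ne^{-\gamma t}$, every vertex updates by time $t$. Given this event, class $1$ can equal $\sigma'$ at time $t$ only if the last mark of each $v\in\sigma'$ is $1$. This has conditional probability $\prod_{v\in\sigma'}p_v/K\le2^n\mu(\sigma')$. So the conditional law has relative entropy at most $n$ with respect to $\mu$. By \eqref{eq:decay} and convexity, $\Ent(P^tf)\le e^{-\gamma t}\Ent f$. Reversibility and Pinsker's inequality now give
\[
\tv{P^{2t}(\sigma,\cdot)-\mu}\le ne^{-\gamma t}+\sqrt{ne^{-\gamma t}}\quad\text{for every }\sigma.
\]
As $T'$ is independent of $T''$ and has mean $P^{2t}$, this and \eqref{eq:typical} yield
\begin{equation}\label{eq:worst}
\E\tv{T'T''(\sigma,\cdot)-\mu T''}\le\textstyle\sum_{\sigma'}P^{2t}(\sigma,\sigma')\,\E\tv{T''(\sigma',\cdot)-\mu T''}\le3ne^{-\gamma t/2}.
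\end{equation}

Suppose that $x,y\in\Omega$ have the same classes $2,\dots,K$. Given the records, these classes are the same deterministic sets at time $3t$ from both starts, and class $1$ is distributed as a row of $T'T''$. So \eqref{eq:worst} implies
\[
\tv{\PP_x[X^{3t}\in\cdot]-\PP_y[X^{3t}\in\cdot]}\le6ne^{-\gamma t/2}.
\]
By symmetry, the same holds whenever $x$ and $y$ differ in just one of the classes $1,\dots,K$. Any state has at most $n$ non-empty colour classes, so it is joined to the all-idle state by at most $n$ such changes. Hence the laws at time $3t$ from any two starts are within $12n^2e^{-\gamma t/2}$. Choose the least multiple $t$ of $\tau$ which makes this at most $\eps$.
\end{proof}

The next result holds on any graph, whether or not $p$ is subcritical.

\begin{prop}\label{prop:transfer}
Suppose that $p\in(0,1)^V$, and that $\Ent f\le C_*\sum_v\cD_vf$ for all $f\ge0$, where $C_*\ge1$. Then
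\[
\tmix(\eps)\le\frac{6C_*\log(12n^2/\eps)}{\min_v\lambda_v(1-p_v)}.
\]
\end{prop}

\begin{proof}
Independently declare each update of $v$ \emph{hidden} with probability $(1-p_v)/(1-p_v/K)\ge1-p_v$, and \emph{exposed} otherwise. In both cases the mark is $1$ with probability $p_v/K$. If it is not $1$, then it is $0$ for a hidden update and uniform on $\{2,\dots,K\}$ for an exposed one. This gives the marks their correct law.

Record the times, vertices and types of all updates, and the marks of the exposed ones. A hidden update removes its vertex from the classes $2,\dots,K$ whatever its mark, so this is a record.

Let $S$ be the kernel of one update at $v$. If the update is hidden, then $S=P_v$ and $\Ent(Sf)=\Ent f-\cD_vf$. If it is exposed, then $S$ is the matrix of a random map, and $\E S=P_v$. In that case $\Phi(Sf)=S\Phi(f)$, so Jensen's inequality gives
\[
\E\Ent(Sf)=\mu(\Phi(f))-\E\,\Phi(\mu(Sf))\le\Ent f.
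\]
Let $\Lambda:=\sum_v\lambda_v$ and $\gamma:=\min_v\lambda_v(1-p_v)/C_*$. Averaging over the vertex and the type,
\[
\E\Ent(Sf)\le\Ent f-\Lambda^{-1}\textstyle\sum_v\lambda_v(1-p_v)\cD_vf\le(1-\gamma/\Lambda)\Ent f.
\]
The kernel $T$ of $(0,\tau]$ is the product of a $\mathrm{Poisson}(\Lambda\tau)$ number of independent copies of $S$. Thus $\E\Ent(Tf)\le e^{-\gamma\tau}\Ent f$. Apply Lemma~\ref{lem:record} and let $\tau\downarrow0$.
\end{proof}

\subsubsection*{Entropy tensorisation for one colour}

In this part $p$ is $\beta$-subcritical with weights $w$, and $C_0,C_1,C_2$ depend only on $\beta$. Since $(1+1/j)^{j+1}\le4$ for $j\ge1$, we have $d\,\theta_c(d)\le4d/(d-2)\le12$. So, under either (a) or (b),
\begin{equation}\label{eq:load}
\textstyle\sum_{u\sim v}\theta_uw_u\le12w_v\quad\text{for all }v\in V.
\end{equation}

\begin{lem}\label{lem:cov}
If $0\le\zeta\le e^{\beta/2}\theta$, then $\Var_{\mu^\zeta}(\sum_vh_v\sigma_v)\le C_0\sum_v\zeta_vh_v^2$ for all $h\in\mathbb R^V$.
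\end{lem}

\begin{proof}
Delete the vertices with $\zeta_v=0$. Let $\rho:=e^{-\beta/4}$, so that $\zeta$ satisfies (a) or (b) with $\rho^2$ in place of $1-\beta$. Put $y_v:=\zeta_vw_v$ in case (a), and $y_v:=1$ in case (b).

For $v\in U\subseteq V$, let $r=r(U,v)$ be the probability that $v$ is occupied in the hardcore model on $G[U]$, and let $R:=r/(1-r)$. List the neighbours of $v$ in $U$ as $u_1,\dots,u_k$. Let $U_i:=U\setminus\{v,u_1,\dots,u_{i-1}\}$, $r_i:=r(U_i,u_i)$ and $x:=\sum_ir_i$. Telescoping the partition functions gives
\begin{equation}\label{eq:rec}
R=\zeta_v\textstyle\prod_i(1-r_i).
\end{equation}
In particular, $rx\le\zeta_vxe^{-x}\le\zeta_v/e$. Call $(U,v)$ \emph{inner} if $v$ has a neighbour outside $U$; each $(U_i,u_i)$ is inner. We claim that
\begin{equation}\label{eq:contract}
rx\textstyle\sum_iy_{u_i}\le5y_v\quad\text{always},\qquad rx\sum_iy_{u_i}\le\rho y_v\quad\text{for inner pairs}.
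\end{equation}
In case (a), the left side is at most $(\zeta_v/e)\rho^2ew_v=\rho^2y_v$.

In case (b), it is at most $w_v\zeta_v/e\le12/e<5$. For an inner pair, $k\le m:=w_v-1$. Put $z:=x/m$ and $b:=m^2/\rho$. It suffices to show that $bzr\le1$, or equivalently $R(bz-1)\le1$, and we may assume that $bz>1$. Two uses of the AM--GM inequality give
\[
R(bz-1)\le\zeta_v(1-z)^m(bz-1)\le\zeta_v\psi(b),\quad\text{where}\quad\psi(b):=\Bigl(\frac mb\Bigr)^m\Bigl(\frac{b-1}{m+1}\Bigr)^{m+1}.
\]
Now $\psi(m^2)=1/\theta_c(w_v)$, and $d\log\psi/d\log b=1+(m+1)/(b-1)\le2$ for $b\ge m^2$. Hence $\zeta_v\psi(m^2/\rho)\le\zeta_v/(\rho^2\theta_c(w_v))\le1$. This proves \eqref{eq:contract}.

Let $g_u:=\sqrt{y_u/\zeta_u}$ and fix numbers $a_u$ with $|a_u|\le g_u$. Let $\partial:=\sum_ua_u\,\partial/\partial\log\zeta_u$ and $J(U,v):=\sqrt r\,|\partial\log R|$. Differentiating \eqref{eq:rec} gives $\partial\log R=a_v-\sum_ir_i\,\partial\log R(U_i,u_i)$. By $r\le\zeta_v$ and Cauchy--Schwarz,
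\[
J(U,v)\le\sqrt{y_v}+\bigl(rx\textstyle\sum_iJ(U_i,u_i)^2\bigr)^{1/2}.
\]
Let $B:=1/(1-\sqrt\rho)$. By \eqref{eq:contract} and induction on $|U|$, we have $J(U,v)\le B\sqrt{y_v}$ for inner pairs. Therefore $J(V,v)\le4B\sqrt{y_v}$.

For $U=V$, we have $\sum_ua_u\Cov(\sigma_u,\sigma_v)=\partial r=r(1-r)\partial\log R$. Choosing the signs of the $a_u$,
\[
\textstyle\sum_u|\Cov(\sigma_u,\sigma_v)|\,g_u\le4B\sqrt{\zeta_vy_v}=4B\zeta_vg_v.
\]
The lemma follows with $C_0:=4B$, because $2|h_uh_v|\le h_v^2g_u/g_v+h_u^2g_v/g_u$.
\end{proof}

\begin{lem}\label{lem:ei}
Let $0\le\zeta\le\theta$, and let $U$ be a set of vertices whose $\zeta$-loads are at most $12$. Then
\[
\textstyle\sum_{v\in U}\phi\bigl(\nu(v)\,|\,\mu^\zeta(v)\bigr)\le C_1D(\nu\,\|\,\mu^\zeta)\quad\text{for all }\nu\ll\mu^\zeta.
\]
\end{lem}

\begin{proof}
Delete the vertices with $\zeta_v=0$ and write $m_v:=\mu^\zeta(v)$. By \eqref{eq:basic}, $\zeta_v\le2e^{12}m_v$ for $v\in U$. Let $\Lambda(h):=\log\mu^\zeta(\exp\sum_vh_v(\sigma_v-m_v))$.

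Suppose that $h\ge-\beta/4$ is supported on $U$. Split it as $h'+h''$, where $h'_v:=h_v\ind\{h_v\le\beta/4\}$. Taylor's theorem and Lemma~\ref{lem:cov}, applied to the fugacities $\zeta e^{2th'}$ for $t\in[0,1]$, give $\Lambda(2h')\le4C_0\sum_v\zeta_v(h'_v)^2$. Expanding $\prod_v(1+(e^{2h''_v}-1)\sigma_v)$ and using \eqref{eq:basic} gives
\[
\Lambda(2h'')\le\textstyle\sum_v\zeta_v(e^{2h''_v}-1)\le(8/\beta)\sum_v\zeta_v(h''_v)^2e^{2h''_v}.
\]
By convexity of $\Lambda$, it follows that $\Lambda(h)\le C_2\sum_{v\in U}m_vh_v^2e^{2\max\{h_v,0\}}$.

For $x\ge0$, let $g=g(x):=\log\frac{1+x}2\ge-\log2$. Then
\begin{equation}\label{eq:g}
g^2e^{\max\{g,0\}/2}\le(x-1)g\qquad\text{and}\qquad\phi(x|1)\le2(x-1)g.
\end{equation}
The first holds since $(x-1)g=2g(e^g-1)\ge2g^2e^{g/2}$. For the second, use $\phi(x|1)\le(x-1)\log x$ and $\log x\le2g$ if $x\ge1$, and $\phi(x|1)\le(x-1)^2$ and $-g\ge(1-x)/2$ if $x\le1$.

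Let $x_v:=\nu(v)/m_v$ and $S:=\sum_{v\in U}m_v(x_v-1)g(x_v)$. Take $h_v:=c\,g(x_v)$ on $U$, where $c:=\min\{\beta/4,1/(2C_2)\}$. The variational formula for relative entropy and \eqref{eq:g} give
\[
cS\le D(\nu\,\|\,\mu^\zeta)+\Lambda(h)\le D(\nu\,\|\,\mu^\zeta)+C_2c^2S.
\]
So $S\le(2/c)D(\nu\,\|\,\mu^\zeta)$, and \eqref{eq:g} completes the proof with $C_1:=4/c$.
\end{proof}

When all loads are small, the same sum is controlled by single-site conditional laws. Write
\[
a_v:=\nu(v\in\sigma\mid\sigma_{V\setminus v}),\qquad b_v:=\tfrac{\zeta_v}{1+\zeta_v}\ind_{F_v},\qquad L_v(\nu,\zeta):=\nu\bigl(\phi(a_v|b_v)\bigr).
\]

\begin{lem}\label{lem:low}
If all $\zeta$-loads are at most $\frac12$ and $\nu\ll\mu^\zeta$, then $\sum_v\phi(\nu(v)\,|\,\mu^\zeta(v))\le650\sum_vL_v(\nu,\zeta)$.
\end{lem}

\begin{proof}
Again delete the vertices with $\zeta_v=0$. Write $L_v:=L_v(\nu,\zeta)$ and $L:=\sum_vL_v$. Let $\eta_v:=\nu(F_v)-\mu^\zeta(F_v)$ and $S:=\sum_v\zeta_v\eta_v^2$. We first show that $S\le6L$.

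The matrix $A_{uv}:=\zeta_v\ind\{u\sim v\}$ has norm at most $\frac12$ on $\ell^\infty$. It is self-adjoint on $\ell^2(\zeta)$, so it has norm at most $\frac12$ there too. Hence the vector $c:=\sum_{j\ge1}A^j|\eta|$ satisfies
\[
(I-A)c=A|\eta|,\qquad\max\nolimits_uc_u\le1,\qquad\textstyle\sum_u\zeta_uc_u^2\le S.
\]
Let $\Psi:=\sum_v\zeta_v\eta_v\ind_{F_v}$. Then $S=\nu(\Psi)-\mu^\zeta(\Psi)$, and changing $\sigma_u$ changes $\Psi$ by at most $(A|\eta|)_u$.

Run two copies of the unit-rate Glauber dynamics for $\mu^\zeta$ with the same updates, from independent sets which differ only at $u$. The row vector $z(t)$ of their disagreement probabilities satisfies $z'\le z(A-I)$. Thus $(zc)'\le-zA|\eta|$, and $\int_0^\infty zA|\eta|\,dt\le c_u$. So the function
\[
\Gamma(\sigma):=\textstyle\int_0^\infty\bigl(\E_\sigma[\Psi(\sigma^t)]-\mu^\zeta(\Psi)\bigr)\,dt
\]
changes by at most $c_u$ when $\sigma_u$ changes. The generator sends $\Gamma$ to $\mu^\zeta(\Psi)-\Psi$. Integrating this identity against $\nu$,
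\[
S=\textstyle\sum_u\nu\bigl(\ind_{F_u}(a_u-b_u)(\Gamma(\sigma\cup u)-\Gamma(\sigma\setminus u))\bigr)\le\sum_uc_u\,\nu(|a_u-b_u|).
\]
From $(\sqrt a-\sqrt b)^2\le\phi(a|b)$ we get $|a-b|\le\phi(a|b)+2\sqrt{b\,\phi(a|b)}$. Therefore
\[
S\le\textstyle\sum_uc_u\bigl(L_u+2\sqrt{\zeta_uL_u}\bigr)\le L+2\sqrt{SL},
\]
which gives $S\le6L$.

Next, for $a\ge0$, $m>0$ and $0\le b\le2m$,
\begin{equation}\label{eq:tri}
\phi(a|m)\le50\,\phi(a|b)+50(b-m)^2/m.
\end{equation}
To see this, scale so that $m=1$. If $a\le16$, then $\phi(a|1)\le25(\sqrt a-1)^2\le50(\sqrt a-\sqrt b)^2+50(b-1)^2$. If $a>16$, then $\phi(a|1)\le a\log a\le3\phi(a|2)\le3\phi(a|b)$.

Apply \eqref{eq:tri} with $a=\nu(v)$, $b=\nu(b_v)$ and $m=\mu^\zeta(v)$. As $\mu^\zeta(F_v)\ge\frac12$, we have $b\le2m$ and $(b-m)^2/m\le2\zeta_v\eta_v^2$. By joint convexity, $\phi(a|b)\le L_v$. Summing over $v$ gives the bound $50L+100S\le650L$.
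\end{proof}

\begin{prop}\label{prop:AT}
For all $f\ge0$, we have $\Ent f\le650(24\kappa)^{C_1}\sum_v\cD_vf$.
\end{prop}

\begin{proof}
By continuity and scaling, assume that $f>0$, $\mu(f)=1$ and $\min_vw_v=1$. Let $\nu:=f\mu$. Independently of $\sigma$, give each vertex the time $\xi_v:=\log w_v+\xi'_v$, where the $\xi'_v$ are independent standard exponentials. Observe the growing set $Y_t:=\{v\in\sigma:\xi_v\le t\}$.

If $\sigma\sim\mu$, then the law of $\sigma\setminus Y_t$ given the observations up to time $t$ is $\mu^{\zeta(t)}$. Here $\zeta_v(t)=0$ if $v$ is in or adjacent to $Y_t$, and $\zeta_v(t)=\theta_v\min\{1,w_ve^{-t}\}$ otherwise. If $\sigma\sim\nu$, call this conditional law $\nu^t$. With expectations taken under $\nu$, let
\[
I(t):=\E\,D(\nu^t\,\|\,\mu^{\zeta(t)}).
\]
By the chain rule, $\Ent f-I(t)$ is the relative entropy between the two laws of $(Y_{t'})_{t'\le t}$. In particular, $I(0)=\Ent f$ and $I(\infty)=0$.

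Let $U_t:=\{v:w_v\le e^t\}$. A vertex $v\in U_t$ joins $Y$ at rate $\nu^t(v)$ under $\nu$, and at rate $\mu^{\zeta(t)}(v)$ under $\mu$; other vertices cannot join. The formula for the relative entropy of two jump processes gives, for almost all $t$,
\begin{equation}\label{eq:I}
-I'(t)=\E\textstyle\sum_{v\in U_t}\phi\bigl(\nu^t(v)\,|\,\mu^{\zeta(t)}(v)\bigr).
\end{equation}
Apply the same formula to the process $\ind\{v\in Y_t\}$, conditionally on $\sigma_{V\setminus v}$ and $(\xi_u)_{u\ne v}$. For $t\ge\log w_v$, its two jump rates are the quantities $a_v$ and $b_v$ associated with $(\nu^t,\zeta(t))$. Its whole path determines $\sigma_v$, and has the same law under both measures given $\sigma_v$. Hence
\begin{equation}\label{eq:local}
\textstyle\int_{\log w_v}^\infty\E\,L_v(\nu^t,\zeta(t))\,dt=\nu\bigl(\log(f/P_vf)\bigr)=\cD_vf.
\end{equation}

By \eqref{eq:load}, the $\zeta(t)$-load of $v$ is at most $12w_ve^{-t}$. On $U_t$ this is at most $12$, so Lemma~\ref{lem:ei} and \eqref{eq:I} give $-I'\le C_1I$. With $t_0:=\log(24\kappa)$, we obtain $I(0)\le(24\kappa)^{C_1}I(t_0)$. For $t\ge t_0$, we have $U_t=V$ and all loads are at most $\frac12$. So Lemma~\ref{lem:low}, \eqref{eq:I} and \eqref{eq:local} give $I(t_0)\le650\sum_v\cD_vf$.
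\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Combine Propositions~\ref{prop:transfer} and~\ref{prop:AT}, noting that $12n^2/\eps\le(2n/\eps)^4$.
\end{proof}

\subsubsection*{Certain proposals}

If $p_v=1$, then the mark $0$ never occurs at $v$. We use in its place a mark $2$ which is sure to be rejected. This requires the following block factorisation theorem, which we state for the hardcore model.

\begin{quote}
\textbf{Theorem} (Blanca et al.\ \cite[Theorem 1.7 of the arXiv version]{BCC}). \emph{Let $G$ have maximum degree at most $\Delta$. Suppose that, under every pinning of $\mu$, each feasible spin has probability at least $b$, and $\Var(\sum_vh_v\sigma_v)\le(1+\eta)\sum_vh_v^2\Var(\sigma_v)$ for all $h$. Then there is $C=C(b,\eta,\Delta)$ such that every random set $H\subseteq V$ and every $f\ge0$ satisfy}
\begin{equation}\label{eq:GBF}
\min\nolimits_v\PP[v\in H]\cdot\Ent f\le C\,\E[\cD_Hf].
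\end{equation}
\end{quote}

The variance hypothesis is $\eta$-spectral independence, written out for two spins. In the setting of Theorem~\ref{thm:B}, a pinning leaves a hardcore model on an induced subgraph. So the hypotheses hold with $b=2^{-\Delta}\beta/K$, by \eqref{eq:basic}, and $\eta=2C_0/b$, by Lemma~\ref{lem:cov}.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
An isolated vertex evolves independently and is in equilibrium after its first update. So assume that there are none. We construct a record of $(0,1]$.

\emph{Good vertices.} For each $v$, fix a neighbour $u=u(v)$. Let $B_v:=N(u)\cup\{u\}$, and let $B_v^+$ be $B_v$ together with its neighbours. A \emph{sweep} updates the vertices of $N(u)$ once each, in a fixed order ending with $v$. Call $v$ \emph{good} if the updates in $B_v^+$ during $(0,1]$ are exactly: a sweep, then $u$, then two more sweeps. This depends only on the clocks, and has probability at least some $c_1=c_1(\beta,\Delta)>0$.

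If $v$ is good, then $B_v$ is a connected component of the set of updated vertices, and its last update is at $v$. So the sets $B_v$ of distinct good vertices are disjoint and non-adjacent.

\emph{The record.} Record all clocks and marks, with one exception. Suppose that $v$ is good, all marks of its first sweep are $1$, the mark of $u$ is $2$, and the last mark at $v$ lies in $\{1,2\}$. Then record only that this last mark lies in $\{1,2\}$. The first sweep clears colour $2$ from $N(u)$, so $u$ takes colour $2$ and keeps it. With either last mark, $v$ therefore ends outside the classes $2,\dots,K$. So this is a record; let $T$ be its kernel.

\emph{What is observed.} Condition on the clocks until further notice. Start class $1$ from $\sigma^0\sim\mu$, independently of the updates. Its state $\sigma^1$ at time $1$ also has law $\mu$. Let $O$ consist of $\sigma^0$ and the record. Then $Tf(\sigma^0)=\E[f(\sigma^1)\mid O]$, and Jensen's inequality gives
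\begin{equation}\label{eq:obs}
\E\Ent(Tf)\le\E\,\Phi\bigl(\E[f(\sigma^1)\mid O]\bigr)-\Phi(\mu(f)).
\end{equation}

Split $O$ into its parts $O_v$ on the sets $B_v$, for good $v$, and its part $O_*$ on the set $W$ of remaining vertices. No updated vertex of $W$ is adjacent to any of these $B_v$, so $O_*$ determines $\sigma^1_W$. Given $O_*$, the pairs $(O_v,\sigma^1_{B_v})$ are independent, by the Markov property of $\mu$. The law of each pair depends only on the spins in $B_v^+\setminus B_v$, which do not change. Consequently, given $\sigma^1=\sigma$, the parts of $O$ are independent, the law of $O_*$ depends only on $\sigma_W$, and the law $\Pi_v(\sigma,\cdot)$ of $O_v$ depends only on $\sigma_{B_v^+}$.

\emph{Erasure.} Let $v$ be good, and suppose that $v\notin\sigma$ and $\sigma\cap N(v)=\varnothing$. Consider the following value $o$ of $O_v$:
\begin{itemize}
\item $\sigma^0\cap B_v=\varnothing$, the first sweep has marks $1$, and $u$ and the second sweep have marks $2$;
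\item in the third sweep, a vertex other than $v$ has mark $1$ if it is in $\sigma$, and mark $2$ if not;
\item the last mark lies in $\{1,2\}$.
\end{itemize}
After the second sweep, class $1$ is disjoint from $B_v$. The third sweep then builds $\sigma\cap B_v$ if the last mark is $2$, and $(\sigma\cup v)\cap B_v$ if it is $1$. Given the boundary spins, each of these two outcomes occurs together with $o$ with probability at least $c_2:=2^{-\Delta-1}(\beta/K)^{3\Delta+1}$. Hence $\Pi_v(\sigma,o)\ge c_2$ and $\Pi_v(\sigma\cup v,o)\ge c_2$.

If instead $\sigma$ meets $N(v)$, then $\sigma_v=0$ is determined by the other spins. So in all cases
\[
\Pi_v=c_2\Pi_v'+(1-c_2)\Pi_v''
\]
for Markov kernels $\Pi'_v$ and $\Pi''_v$, where $\Pi_v'$ depends only on the spins in $B_v^+\setminus\{v\}$ and $\Pi''_v$ only on those in $B_v^+$.

Let $H$ contain each good vertex independently with probability $c_2$, independently of $\sigma^1$. Generate $O_v$ from $\Pi_v'$ if $v\in H$, and from $\Pi_v''$ if not. Since $B_v^+$ contains no other good vertex, this generates $O$ from $H$, $\sigma^1_{V\setminus H}$ and independent randomness. By Jensen's inequality, the right side of \eqref{eq:obs} is at most $\E\Ent(P_Hf)=\Ent f-\E[\cD_Hf]$.

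Finally, average over the clocks. Every vertex lies in $H$ with probability at least $c_1c_2$, so \eqref{eq:GBF} gives $\E\Ent(Tf)\le(1-c_1c_2/C)\Ent f$. Apply Lemma~\ref{lem:record} with $\tau=1$ and $\gamma=\min\{\beta,c_1c_2/C\}$.
\end{proof}

\subsubsection*{The corollaries}

We use the fact that $p_v\le(1-\beta)p_c(d,K)$ implies $\theta_v\le(1-\beta)\theta_c(d)$.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For (i), take $w_v=\Delta$ for all $v$ in (b), so that $\kappa=1$. The first claim is Theorem~\ref{thm:B} with a small enough $\beta$, and the second is Theorem~\ref{thm:A}.

For (ii), class $1$ is a hardcore Glauber dynamics with a fixed fugacity above $\theta_c(\Delta)$. With high probability on a random $\Delta$-regular bipartite graph, this dynamics has an exponentially small bottleneck, and so has mixing time $e^{\Omega(n)}$. This is proved in \cite{MWW} just above the threshold, and in \cite{GGSVY,GSV} for all larger fugacities. Projecting onto class $1$ cannot increase total-variation distance.
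\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deg}]
For $d\ge3$,
\[
K/p_c(d,K)=1+(d-2)\bigl(1-\tfrac1{d-1}\bigr)^{d-1}\le1+(d-2)/e\le(d+1)/e.
\]
For $d_v\le2$, we have $\theta_v\le p_v\le(1-\beta)\theta_c(3)$. So (b) holds with $w_v=\max\{d_v,3\}$. Apply Theorem~\ref{thm:A}, with $\kappa\le\Delta/\delta$ and $\lambda_v(1-p_v)\ge\beta\delta/\Delta$.
\end{proof}

\subsection{Queues}

We use the standard method of correcting a quadratic Lyapunov function by the solution of a Poisson equation.

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
The chain $(X,Q)$ is irreducible, since $0<p_v<1$ for all $v$. Let $\mathcal L$ be its generator and let $t_\star:=\tmix(\frac14)$. The distance of $X^t$ from equilibrium is at most $2^{-\lfloor t/t_\star\rfloor}$, so
\[
g_v(x):=2t_\star-\textstyle\int_0^\infty\bigl(\PP_x[X^t_v\ne0]-s_v\bigr)\,dt
\]
takes values in $[0,4t_\star]$. It satisfies $\mathcal Lg_v(x)=\ind\{x_v\ne0\}-s_v$.

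Let $W_v(x,q):=\frac12q_v^2+q_vg_v(x)\ge0$. Using $\alpha_v<1$,
\[
\mathcal L(\tfrac12q_v^2)\le q_v(\alpha_v-\ind\{x_v\ne0\})+1
\quad\text{and}\quad
\mathcal L(q_vg_v)\le q_v(\ind\{x_v\ne0\}-s_v)+4t_\star.
\]
Adding these gives
\begin{equation}\label{eq:drift}
\mathcal LW_v\le-(s_v-\alpha_v)q_v+1+4t_\star.
\end{equation}
Thus $\mathcal L\sum_vW_v\le-1$ outside a finite set, and the Foster--Lyapunov criterion gives positive recurrence. Now start from a fixed state, integrate \eqref{eq:drift} over $[0,t]$, divide by $t$ and let $t\to\infty$. By Fatou's lemma, $\E[Q_v]\le(1+4t_\star)/(s_v-\alpha_v)$ in equilibrium. Theorem~\ref{thm:A} bounds $t_\star$.
\end{proof}

\section{Discussion: Remaining Cases}

Three questions are left open. First, Corollary~\ref{cor:sharp} says nothing about $p=p_c(\Delta,K)$. Second, when $p=1$ our constant depends on $\Delta$ and $K$, and we do not know whether it must. Third, the power of $\Delta/\delta$ in Corollary~\ref{cor:deg} is large, whereas under \eqref{eq:old} the factor $\bar d/\delta$ suffices \cite{OT}. This loss comes only from the single-colour estimate in Proposition~\ref{prop:AT}. By Proposition~\ref{prop:transfer}, any better tensorisation bound for one colour, on any class of graphs, carries over to $K$ colours when all $p_v<1$.

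\end{document}
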